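# The size of an intersection of discrete tree conditional independence models: codes, matchings and DAGs

Claude

*Autonomous unpublished manuscript*

*AMS 2020 Subject Classification:* 62H22, 62R01, 05C70

*Keywords:* Graphical Markov model; Tree conditional independence model; Decomposable model; Structural zeros; Hammersley–Clifford theorem; Bramble; Bipartite matching; Sample complexity.

**Abstract**

Castelo and Siebes asked how tree conditional independence (TCI) models can be combined graphically to describe their intersection. We study this intersection for finite state spaces, without assuming positivity. For any number of trees on a common vertex set, we prove a counterpart of the Hammersley–Clifford theorem with brambles in place of cliques. It shows that the size of one extremal code gives the dimension of the intersection, up to a factor depending only on the trees, and its sample complexity, up to a further logarithm.

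Let every variable have $k$ states. For two trees, even on different subsets of the variables, the dimension has order $k^e$, where $e$ is read from the trees by bipartite matching. Any $m$ trees on a common vertex set can be merged in polynomial time into one tree whose model contains the intersection and has at most $m$ times its dimension exponent. A loss of order $m$ is unavoidable, even with arbitrary directed acyclic graphs. For two decomposable models, in contrast, a theorem of Yashfe and a reduction given here show that it is undecidable whether the exponent equals a given integer.

## 1 Introduction

Conditional independence makes a multivariate distribution cheaper to describe and to estimate. For a model given by a directed acyclic graph (DAG) the gain is visible in the graph. With $k$ states per variable the number of parameters has order $k^w$, where $w$ is the size of the largest set formed by a vertex and its parents.

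Castelo and Siebes (2000) showed that the models that are both decomposable (DEC) and lattice conditional independence models are described by rooted labeled trees, and they named them TCI models. Since a single independence statement is a TCI model, intersections of TCI models are very expressive. Their paper ends by asking how trees can be combined graphically to find the DAG structure of an intersection.

An intersection need not be a DAG model, so the question has a quantitative core. How large is the intersection? Can its size be read from the trees? How much is lost when a DAG replaces it?

For strictly positive distributions and trees on a common vertex set, the Hammersley–Clifford theorem gives the size (Grimmett, 1973; Besag, 1974). TCI models, however, are defined without positivity, and that theorem then fails (Moussouris, 1974). Geiger, Meek and Sturmfels (2006) explained the failure through additional components of a binomial ideal. These components have been computed for particular statements and graphs (Fink, 2011; Kahle, Rauh & Sullivant, 2014), and factorization has been recovered for special supports (Kahle & Sullivant, 2024). Vandermeulen, Tai and Aragam (2024) bound the sample complexity of Lipschitz Markov densities in terms of a tree-like elimination of the graph. On the combination of structures, Peña (2011) proved that finding a smallest consensus DAG is NP-hard, and Li (2024) proved that the independencies implied by two DAGs are undecidable.

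We obtain the following results. State spaces are finite, and trees share one vertex set unless we say otherwise.

1. Every distribution in an intersection of TCI models is determined by its restriction to a union of at most $L$ *codes*, where $L$ is the product of the numbers of leaves. Conversely, every distribution on a code lies in the intersection. If the largest code has $\alpha$ elements, the dimension is therefore between $\alpha-1$ and $L\alpha-1$ (theorems 4.1 and 5.1). This covers every model defined by statements that each involve all the variables.

2. For two trees and $k$ states per variable, $\alpha=k^\nu$, where $\nu$ is computed by bipartite matching (theorem 5.2). The order of the dimension is also determined for two trees on different subsets of the variables (theorem 5.3).

3. For two DEC models, it is undecidable whether the exponent of $k$ equals a given integer (theorem 5.5, which uses Yashfe, 2025).

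4. A graphical procedure merges $m$ trees into one and multiplies the exponent by at most $m$. In the worst case no DAG improves on this by more than a constant factor, and already for two trees every DAG may have a larger exponent than the intersection (theorems 6.1 and 6.2).

Section 2 fixes the notation and section 3 translates intersections of TCI models into combinatorial terms. Section 4 contains the structure theorem, and section 5 derives the size of the intersection from it. Section 6 deals with DAGs. Section 7 reviews what remains open.

## 2 Background concepts, terminology and notation

We follow Lauritzen (1996) for graphical models. The set $V$ has $n$ variables, and $v\in V$ takes values in a finite set $\mathcal X_v$ with at least two elements. We write $\mathcal X_D=\prod_{v\in D}\mathcal X_v$ and $\mathcal X=\mathcal X_V$. The marginal of a distribution $p$ on $D$ is $p_D$. The *difference* of two configurations is
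$$\Delta(x,y)=\{v\in V: x_v\neq y_v\}.$$
A *slice of $p$ on $D$* is a function $x_D\mapsto p(x_D,x_{V\setminus D})$ with $x_{V\setminus D}$ fixed.

A *tree on $V$* has vertex set $V\cup\{\emptyset\}$ and root $\emptyset$. For $u,v\in V$ we write $u\le_T v$ if $u$ lies on the path from the root to $v$, and we say that $u$ is *above* $v$. A *branch* is the set of variables on the path from the root to a leaf. Every set of pairwise comparable variables lies in a branch. The *depth* of $T$ is the largest size of a branch. For $W\subseteq V$, the tree $T[W]$ is obtained by restricting $\le_T$ to $W$.

For a DAG $G$, the model $\mathbf D(G)$ consists of the distributions of the form $\prod_v p(x_v\mid x_{pa(v)})$. The sets $\{v\}\cup pa(v)$ are the *families* of $G$, and the *width* of $G$ is the largest size of a family. For an undirected graph $G$, the model $\mathbf U(G)$ is defined by the global Markov property. It suffices to impose the *saturated* statements $D'\perp D''\mid V\setminus(D'\cup D'')$, where $D',D''$ are disjoint and joined by no edge.

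All models below are compact semialgebraic sets, and $\dim$ denotes their dimension as such. The dimension of a finite union is the largest dimension of its members, and injective semialgebraic maps preserve dimension.

The *sample complexity* $s(\varepsilon)$ of a model is the least number of independent observations with which some estimator has expected total variation error at most $\varepsilon$ at every distribution in the model.

## 3 Intersections of TCI models

**Definition 3.1.** *TCI model.* Let $T$ be a tree on $V$. The model $\mathbf T(T)$ is $\mathbf D(G)$ for the DAG $G$ with $pa(v)=\{u:u<_Tv\}$.

This is the model of Castelo and Siebes (2000), with the subtrees below a vertex understood to be mutually independent given the path to that vertex. The DAG is moral. Hence $\mathbf T(T)$ is also the undirected model of the graph that joins comparable variables, with no need for positivity (Lauritzen, 1996, chapter 3).

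Let $\mathcal T=\{T_1,\dots,T_m\}$ be trees on $V$. We write
$$\mathbf M(\mathcal T)=\mathbf T(T_1)\cap\dots\cap\mathbf T(T_m),$$
and $L$ for the product of their numbers of leaves. A saturated statement is the TCI model of a tree that runs through the conditioning set and then forks into two paths. So the models $\mathbf M(\mathcal T)$ are exactly those defined by saturated statements.

**Definition 3.2.** *Connected set.* A *top* of $D\subseteq V$ in a tree is an element of $D$ that is above all of $D$. The set $D$ is *connected* if it has a top in every tree of $\mathcal T$. Two connected sets *touch* if their union is connected.

Two connected sets touch exactly when their tops are comparable in every tree. In particular, they touch if they intersect. Singletons are connected, so every set is partitioned by its maximal connected subsets, which we call its *components*.

If a non-empty set $D$ has no top in $T_i$, it splits into two non-empty parts with no $T_i$-comparable pair between them. Such a split never cuts a connected subset. Repeated splitting therefore finds the components in polynomial time. This is the dependency basis of database theory (Beeri, 1980), and the next proposition is a form of the known calculus of saturated statements (Geiger & Pearl, 1993).

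**Proposition 3.1.** *A distribution $p$ belongs to $\mathbf M(\mathcal T)$ if and only if, for every $D\subseteq V$, every slice of $p$ on $D$ is a product of functions of the components of $D$.*

*Proof.* Let $p\in\mathbf M(\mathcal T)$ and use induction on $|D|$. If $D$ has several components, some tree splits it into $D'$ and $D''$, and a slice on $D$ has the form $g(x_{D'})h(x_{D''})$. If the slice is not zero, $g$ and $h$ are proportional to slices on $D'$ and $D''$. They factorize over the components of $D'$ and $D''$, which together are those of $D$.

Conversely, suppose that no pair between disjoint sets $D'$ and $D''$ is comparable in $T_i$. Each component of $D'\cup D''$ then lies in one of the two sets, so the factorization gives $D'\perp D''\mid V\setminus(D'\cup D'')$. □

Taking $D=\Delta(x,y)$ gives the *exchange identity*. For $p\in\mathbf M(\mathcal T)$ and every component $E$ of $\Delta(x,y)$,
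$$p(x)\,p(y)=p(y_E,x_{V\setminus E})\;p(x_E,y_{V\setminus E}).\tag{1}$$

We now adapt the brambles of Seymour and Thomas (1993) to this notion of connectedness.

**Definition 3.3.** *Bramble and code.* A *bramble* is a collection of connected sets that touch pairwise. A *code* is a set $\Gamma\subseteq\mathcal X$ whose differences $\Delta(x,y)$, for distinct $x,y\in\Gamma$, form a bramble. The largest size of a code is denoted by $\alpha$.

For a tuple $\mathbf C=(C_1,\dots,C_m)$, where $C_i$ is a branch of $T_i$, let
$$\mathcal B(\mathbf C)=\{D\subseteq V:\ \text{for each } i,\ D \text{ has a top in } T_i \text{ and this top lies in } C_i\}.$$
There are $L$ such tuples.

**Lemma 3.1.** *Each $\mathcal B(\mathbf C)$ is a bramble closed under unions. Every bramble is contained in some $\mathcal B(\mathbf C)$.*

*Proof.* Two tops in $C_i$ are comparable, and the higher one is the top of the union. In a bramble the tops in $T_i$ are pairwise comparable, so they lie in one branch. □

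**Proposition 3.2.** *Every distribution supported on a code belongs to $\mathbf M(\mathcal T)$. If all variables have $k$ states and some bramble has $t$ disjoint members, then $\alpha\ge k^t$.*

*Proof.* Consider the elements of the code in one slice on $D$. By lemma 3.1 the union of their differences is empty or connected, so it lies in one component of $D$. The other components are constant on the support of the slice. Thus the slice factorizes, and proposition 3.1 applies.

For the second claim, take the configurations that repeat one arbitrary state throughout each of the $t$ members and have a fixed state elsewhere. Their differences are unions of members, so they form a code by lemma 3.1. □

We shall also need to know which DAG models contain the intersection.

**Proposition 3.3.** *Let $G$ be a DAG on $V$, with its vertices ordered so that parents precede children. Then $\mathbf M(\mathcal T)\subseteq\mathbf D(G)$ if and only if, for every $v$, each connected set that contains $v$ and an earlier vertex meets $pa(v)$.*

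*Proof.* Under the condition, the component of $v$ in $V\setminus pa(v)$ contains no earlier vertex. By proposition 3.1, $v$ is independent of its earlier non-parents given its parents, and the factorization follows.

Suppose the condition fails for $v$ and a connected set $E$. Take the uniform distribution on two configurations with difference $E$. It lies in $\mathbf M(\mathcal T)$ by proposition 3.2. Under it the parents of $v$ are constant while $v$ depends on an earlier vertex, so it is not in $\mathbf D(G)$. □

**Lemma 3.2.** *If $\mathbf M(\mathcal T)\subseteq\mathbf D(G)$, then for every bramble some family of $G$ meets all its members.*

*Proof.* Choose a member $E$ whose first vertex $v$ is as late as possible. A member $F$ that does not contain $v$ contains an earlier vertex. By proposition 3.3 the connected set $E\cup F$ meets $pa(v)$. Since $E$ does not, $F$ does. □

## 4 Distributions in the intersection as extensions from codes

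Fix linear orders on $V$ and on each $\mathcal X_v$, and order $\mathcal X$ lexicographically. Thus $y<x$ means that $y_v<x_v$ at the first vertex $v$ of $\Delta(x,y)$. Throughout this section $p\in\mathbf M(\mathcal T)$ has support $S$.

We shall reduce each configuration to smaller ones, as is done with standard monomials in the theory of Gröbner bases (Sturmfels, 1996). The point is that the configurations at which the reduction stops are organized by brambles.

**Definition 4.1.** *Descent and basic configuration.* A *descent* of $x\in S$ is a connected set of the form $\Delta(x,y)$ with $y\in S$ and $y<x$. The configuration $x$ is *basic* if its descents form a bramble, possibly empty. The set of basic configurations is denoted by $B$.

These notions depend on $p$ only through $S$.

**Lemma 4.1.** *For $x,y\in S$, every component of $\Delta(x,y)$ is a descent of $x$ or a descent of $y$.*

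*Proof.* Let $E$ be a component with first vertex $v$. By (1), both $x'=(y_E,x_{V\setminus E})$ and $y'=(x_E,y_{V\setminus E})$ lie in $S$. Moreover $\Delta(x,x')=\Delta(y,y')=E$. If $y_v<x_v$ then $x'<x$, and otherwise $y'<y$. □

**Proposition 4.1.** *Let $B(\mathbf C)$ be the set of $x\in S$ whose descents all belong to $\mathcal B(\mathbf C)$. Then $B=\bigcup_{\mathbf C}B(\mathbf C)$, and $\Delta(x,y)\in\mathcal B(\mathbf C)$ for distinct $x,y\in B(\mathbf C)$.*

*Proof.* The first claim follows from lemma 3.1. For the second, lemma 4.1 puts every component of $\Delta(x,y)$ in $\mathcal B(\mathbf C)$, which is closed under unions. □

**Proposition 4.2.** *For every $x\in S\setminus B$ there are $y,z,x^*\in S$, smaller than $x$ and depending only on $x$ and $S$, such that*
$$p(x)=\frac{p(y)\,p(z)}{p(x^*)}.\tag{2}$$
*Moreover, $x=(z_E,y_{V\setminus E})$ for a component $E$ of $\Delta(y,z)$.*

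*Proof.* There are descents $E=\Delta(x,y)$ and $F=\Delta(x,z)$, with $y,z<x$, that do not touch. They are disjoint, and they are the two components of $\Delta(y,z)=E\cup F$.

Since $z$ agrees with $x$ on $E$ and $y$ agrees with $x$ outside $E$, we have $x=(z_E,y_{V\setminus E})$. Put $x^*=(y_E,z_{V\setminus E})$. By (1), $p(x)p(x^*)=p(y)p(z)>0$. Finally, $x^*$ arises from $z$ by the same change that turns $x$ into $y$. Hence $x^*<z<x$. □

We can now state the structure theorem.

**Theorem 4.1.** *Let $\mathcal T$ be trees on a common vertex set, with finite state spaces. Let $p\in\mathbf M(\mathcal T)$ have support $S$ and basic set $B$.*

*(a) $B$ is a union of at most $L$ codes.*

*(b) $B$ determines $S$.*

*(c) There are integers $c(x,b)$, depending on $p$ only through $B$, such that $\sum_{b\in B}c(x,b)=1$ and*
$$p(x)=\prod_{b\in B}p(b)^{c(x,b)}\qquad\text{for all }x\in S.$$

*Proof.* Part (a) is proposition 4.1.

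Call a subset of $\mathcal X$ closed if, with $y$ and $z$, it contains $(z_E,y_{V\setminus E})$ for every component $E$ of $\Delta(y,z)$. By (1), $S$ is closed. By proposition 4.2 and induction along the order, every closed set containing $B$ contains $S$. So $S$ is the smallest closed set containing $B$, which proves (b).

The same induction, applied to (2), proves (c). □

Suppose that $p$ is strictly positive, and let $K$ be the set of variables at which $x$ does not take the least state. Every singleton of $K$ is a descent of $x$, and every descent meets $K$. Hence $x$ is basic exactly when the variables in $K$ are pairwise comparable in all trees. These are the clique configurations used in the proofs of the Hammersley–Clifford theorem by Grimmett (1973) and Besag (1974). Theorem 4.1 says what replaces them on an arbitrary support.

## 5 How large is the intersection

### 5.1 Any number of trees

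**Theorem 5.1.** *For trees on a common vertex set and arbitrary finite state spaces,*
$$\alpha-1\ \le\ \dim\mathbf M(\mathcal T)\ \le\ L\alpha-1 .$$
*There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$c_1\frac{\alpha}{\varepsilon^2}\ \le\ s(\varepsilon)\ \le\ c_2\frac{L\,\alpha\log|\mathcal X|}{\varepsilon^2}.$$

*Proof.* By proposition 3.2 the model contains all distributions on a set of $\alpha\ge2$ points. This gives the lower bound on the dimension. It also gives the one on $s(\varepsilon)$, since estimating an unrestricted distribution on $\alpha$ points requires order $\alpha/\varepsilon^2$ observations (see Devroye & Lugosi, 2001, chapter 15; Han, Jiao & Weissman, 2015).

Put $N=L\alpha$. By theorem 4.1, $|B|\le N$, and among the distributions with a given support, $p$ is determined by its restriction to $B$ up to scale. These distributions therefore form a set of dimension at most $N-1$. There are finitely many supports, so the bound on the dimension follows.

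For estimation we use the minimum distance method of Yatracos (1985). Let $\mathcal Y$ be the collection of sets $\{x:p(x)>q(x)\}$ with $p,q$ in the model, and put $J=|\mathcal X|+1$. By theorem 4.1(b) there are at most $J^N$ supports. If $p$ and $q$ have supports $S$ and $S'$, then
$$\{p>q\}=(S\setminus S')\cup\{x\in S\cap S':\log p(x)-\log q(x)>0\}.$$
For fixed $S,S'$, theorem 4.1(c) places $\log p-\log q$ in a fixed linear space of dimension at most $2N$. The positivity sets of such a space have Vapnik–Chervonenkis dimension at most $2N$, so there are at most $J^{2N}$ of them (Devroye & Lugosi, 2001, chapter 4). Hence $|\mathcal Y|\le J^{4N}$.

Let $\mu$ be the empirical distribution of $s$ observations from $p$. Let $\hat p$ minimize $\max_{Y\in\mathcal Y}|\hat p(Y)-\mu(Y)|$ over the model. The total variation distance between $\hat p$ and $p$ is attained on $\{\hat p>p\}\in\mathcal Y$, so it is at most $2\max_{Y\in\mathcal Y}|p(Y)-\mu(Y)|$. By Hoeffding's lemma, the expectation of this quantity is at most $\sqrt{2\log(2|\mathcal Y|)/s}$. The upper bound follows. □

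When every variable has $k$ states we write $\mathbf M_k$ and $\alpha_k$.

**Proposition 5.1.** *The following limits exist and are equal:*
$$e(\mathcal T)=\lim_{k\to\infty}\frac{\log\dim\mathbf M_k(\mathcal T)}{\log k}=\lim_{k\to\infty}\frac{\log\alpha_k}{\log k}.$$

*Proof.* Fix $\mathbf C$, and let $a_k\le k^n$ be the largest size of a code with differences in $\mathcal B(\mathbf C)$. This sequence is non-decreasing. Pairing two codes coordinate by coordinate gives $a_{kk'}\ge a_ka_{k'}$, because $\mathcal B(\mathbf C)$ is closed under unions.

Thus $a_k\ge a_j^{\lfloor\log k/\log j\rfloor}$ for all $j\ge 2$, and $\log a_k/\log k$ converges to its supremum. Take the maximum over $\mathbf C$ and apply theorem 5.1. □

We call $e(\mathcal T)$ the *exponent* of the intersection.

### 5.2 Two trees

We write $<_1$ and $<_2$ for the orders of two trees $T_1,T_2$ on $V$.

**Definition 5.1.** *Crossing graph.* Let $C_1,C_2$ be branches of $T_1,T_2$. Their *crossing graph* is the bipartite graph in which $a\in C_1\setminus C_2$ is joined to $b\in C_2\setminus C_1$ when
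$$a<_1b\quad\text{and}\quad b<_2a.$$
Let $\nu(C_1,C_2)$ be $|C_1\cap C_2|$ plus the size of a maximum matching of this graph. Let $\nu(T_1,T_2)$ be the maximum of $\nu(C_1,C_2)$ over all pairs of branches.

Computing $\nu(T_1,T_2)$ takes at most $n^2$ matching problems.

**Lemma 5.1.** *The singletons of $C_1\cap C_2$ and the edges of the crossing graph belong to $\mathcal B(C_1,C_2)$. Every member of $\mathcal B(C_1,C_2)$ contains one of them.*

*Proof.* The first claim is immediate from the definitions. Let a member have tops $a\in C_1$ and $b\in C_2$. If $a\in C_2$ or $b\in C_1$, it meets $C_1\cap C_2$. Otherwise $a\ne b$, so $a<_1b$ and $b<_2a$, and $\{a,b\}$ is an edge. □

**Theorem 5.2.** *Let $T_1,T_2$ be trees on a common vertex set and let $\nu=\nu(T_1,T_2)$.*

*(a) If every variable has $k\ge2$ states, then $\alpha_k=k^\nu$. Hence*
$$k^\nu-1\ \le\ \dim\big(\mathbf T(T_1)\cap\mathbf T(T_2)\big)\ <\ n^2k^\nu,$$
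*and $c_1k^\nu/\varepsilon^2\le s(\varepsilon)\le c_2n^3k^\nu(\log k)/\varepsilon^2$ for $\varepsilon\le\varepsilon_0$.*

*(b) For arbitrary finite state spaces, $2^{-n}\kappa\le\alpha\le\kappa$, where*
$$\kappa=\max_{C_1,C_2}\ \min_Z\ |\mathcal X_{(C_1\cap C_2)\cup Z}|$$
*and $Z$ runs over the vertex covers of the crossing graph.*

*Proof.* Let a code have its differences in $\mathcal B(C_1,C_2)$, and let $Z$ be a vertex cover. By lemma 5.1, any two elements of the code differ on $(C_1\cap C_2)\cup Z$. Thus $\alpha\le\kappa$.

By König's theorem a minimum vertex cover and a maximum matching have the same size, so $\kappa=k^\nu$ in case (a). For a best pair of branches, the singletons of $C_1\cap C_2$ and the edges of a maximum matching are $\nu$ disjoint members of a bramble. Proposition 3.2 gives $\alpha_k\ge k^\nu$. The rest of (a) is theorem 5.1 with $L\le n^2$.

For the lower bound in (b), fix $C_1,C_2$ and let $v$ hold $b_v=\lfloor\log_2|\mathcal X_v|\rfloor$ bits. The weighted König theorem (Schrijver, 2003, chapter 21) gives a vertex cover $Z$ and integers $t_E\ge0$ on the edges such that
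$$\sum_{E\ni v}t_E\le b_v\ \text{ for all } v,\qquad \sum_Et_E=\sum_{v\in Z}b_v .$$
Give each edge $E$ its own $t_E$ free bits and store them at both of its ends. Give each $v\in C_1\cap C_2$ its own $b_v$ free bits, and keep everything else constant. All differences lie in $\mathcal B(C_1,C_2)$, so this is a code. Since $2^{b_v}>|\mathcal X_v|/2$, it has at least $2^{-n}|\mathcal X_{(C_1\cap C_2)\cup Z}|$ elements. □

As an example, let $T_1$ be a path through $a_1,\dots,a_t$ that ends in the leaves $b_1,\dots,b_t$. Let $T_2$ be the same tree with the letters exchanged. Two branches share two variables, and their crossing graph is complete bipartite with $t-1$ vertices on each side. So the intersection has dimension of order $k^{t+1}$, although its strictly positive part has dimension of order $k^2$.

### 5.3 Two trees on different sets of variables

To obtain DAGs with immoralities as intersections, one needs trees on subsets of $V$ (see proposition 6.1). The model of such a tree consists of the distributions on $\mathcal X$ whose marginal lies in the TCI model. The exchange identity is then no longer available on all of $V$, but for two trees the formula can be extended.

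**Theorem 5.3.** *Let $T_1,T_2$ be trees on non-empty sets $V_1,V_2\subseteq V$. Let $\mathbf M_k$ be the intersection of their models when every variable has $k$ states. Define $e$ as follows.*

- *If $V_1\ne V$ and $V_2\neq V$, put $e=n$.*
- *Otherwise assume $V_1=V$ and write $W=V_2$. Let $d$ be the largest size of a branch of $T_1$ not contained in $W$, with $d=0$ if there is none. Put $e=\max\{d,\ \nu(T_1[W],T_2)\}$.*

*Then $(k-1)^e-1\le\dim\mathbf M_k\le2n^2k^e$.*

*Proof.* (Lower bound.) For a non-empty $C\subseteq V$, consider the distributions under which all variables outside $C$ are constant and all proper marginals of $x_C$ are uniform. They form a set of dimension $(k-1)^{|C|}$. Their marginal on any set that does not contain $C$ is a product distribution.

Taking $C=V$ settles the first case, where the upper bound is trivial. In the second case, take for $C$ a branch of size $d$ not contained in $W$, if there is one. These distributions lie in both models, which gives dimension $(k-1)^d$.

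Let $\nu=\nu(T_1[W],T_2)$. Extend a code of size $k^\nu$ for $\{T_1[W],T_2\}$ by constants outside $W$. The result is a code for $\{T_1\}$, and its projection to $W$ is a code for $\{T_2\}$. Proposition 3.2 gives dimension $k^\nu-1$.

(Upper bound.) Let $U$ be the set of variables $v$ such that every $u\le_1v$ lies in $W$. The rest of $T_1$ consists of whole subtrees, each hanging from $U\cup\{\emptyset\}$. Replace each of them by a single path through its variables in $W$, hanging from the same place. This gives a tree $T'$ on $W$. Summing the factorization of $p\in\mathbf T(T_1)$ over the variables outside $W$ shows that $p_W\in\mathbf T(T')$.

So $p_W\in\mathbf M(\{T',T_2\})$ for every $p\in\mathbf M_k$. Fix a support $S$ for $p_W$, and apply section 4 to $\{T',T_2\}$. Let $B_0$ be the set of basic configurations all of whose descents meet $U$.

We first bound $|B_0|$. Let $x\neq y$ lie in $B_0\cap B(C',C_2)$. By proposition 4.1 and lemma 4.1, $\Delta(x,y)$ belongs to $\mathcal B(C',C_2)$ and meets $U$. Its top in $T'$ therefore lies in $C'\cap U$. A variable of $U$ is above the same variables in $T'$ as in $T_1[W]$, and $C'\cap U$ lies in a branch of $T_1[W]$. Hence $B_0\cap B(C',C_2)$ is a code for $\{T_1[W],T_2\}$. By theorem 5.2, $|B_0|\le n^2k^\nu$.

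Now let $p,q\in\mathbf M_k$ satisfy three conditions:

- $p_W$ and $q_W$ have support $S$;
- $p_W=q_W$ on $B_0$;
- $p_C=q_C$ for every branch $C$ of $T_1$ not contained in $W$.

Every $v\notin U$ lies on such a branch. So $p=p_U\,g$ and $q=q_U\,g$ for one product $g$ of conditional distributions. It follows that $f=\log(p_W/q_W)$, defined on $S$, depends only on $x_U$.

Suppose $f\neq0$, and let $x$ be the least configuration with $f(x)\ne0$. By (2), $x$ is basic. It is not in $B_0$, so it has a descent $\Delta(x,y)$, with $y<x$, that misses $U$. Then $f(x)=f(y)=0$, a contradiction. Thus $p_U=q_U$ and $p=q$.

For each $S$, then, $p$ is determined by at most $nk^d+n^2k^\nu$ linear functionals. The bound follows. □

### 5.4 Two DEC models

The intersection of two DEC models on $V$ is defined by saturated statements, so theorem 5.1 applies to it. If we take one tree for each saturated statement of either graph, the connected sets are those that induce connected subgraphs in both graphs. We show that the matching formula has no analogue here.

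A function $h$ on the subsets of $\{1,\dots,N\}$ is *almost entropic* if it is a limit of functions $I\mapsto H(\xi_I)$, where $\xi_1,\dots,\xi_N$ are finite-valued random variables and $H$ is entropy in bits. These functions form a closed convex cone (Zhang & Yeung, 1997).

**Theorem 5.4.** *Yashfe (2025). No algorithm decides whether a given integer-valued function $h$, with $N$ part of the input, is almost entropic.*

A *dependency* $A\to u$ on a finite set $U$ holds in $\Gamma\subseteq\{1,\dots,k\}^U$ if elements of $\Gamma$ that agree on $A$ also agree at $u$. For a list $\Phi$ of dependencies, let $F_k(\Phi)$ be the largest size of a set in which they all hold. This quantity is familiar from network coding (Riis, 2007; Gadouleau, 2014).

**Lemma 5.2.** *From $\Phi$ one can construct two chordal graphs on a common vertex set such that the intersection of their models satisfies*
$$F_k(\Phi)\le\alpha_k\le\max\{k^2,F_k(\Phi)\}.$$

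*Proof.* For each $u\in U$ create vertices $u_0$ and $u_*$, and a vertex $u_A$ for every dependency $A\to u$. Let $K_1$ be the set of all $u_0$, and $K_2$ the set of all $u_*$.

- In $G_1$, the set $K_1$ is complete, and the copies of each $u$ form a path from $u_0$ to $u_*$.
- In $G_2$, the set $K_2$ is complete, $u_0$ is joined to $u_*$, and $u_A$ is joined to $a_*$ for each $a\in A$.

There are no other edges, and both graphs are chordal.

Suppose $\Phi$ holds in $\Gamma$, and write each coordinate $u$ on all its copies. A difference then consists of whole paths. If it contains $u_A$, it contains $a_*$ for some $a\in A$. Such sets and their unions are connected in both graphs. Hence $\alpha_k\ge F_k(\Phi)$.

Conversely, consider the bramble of differences of a code. Direct $G_1$ with $K_1$ first and the paths pointing outwards. By lemma 3.2, either one edge of a path meets all differences, or $K_1$ does. In the first case the code has at most $k^2$ elements, so assume the second.

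If some difference misses $K_2$, its connectedness in $G_2$ forces it to be a singleton $\{u_0\}$. Every difference touches this singleton and so meets $\{u_0,u_*\}$. Again the code has at most $k^2$ elements.

In the remaining case every difference $D$ meets both $K_1$ and $K_2$. If $D$ contains a copy of $u$, connectedness in $G_1$ gives $u_0\in D$. Connectedness in $G_2$ then gives $u_*\in D$, and connectedness in $G_1$ gives the whole path. Finally, $u_A\in D$ forces $a_*\in D$ for some $a\in A$. So the projection of the code to $K_1$ is injective, and $\Phi$ holds in its image. □

The next lemma is a standard use of type classes (compare Chan & Yeung, 2002).

**Lemma 5.3.** *Let $h$ be integer-valued, with $h(\emptyset)=0$ and $0\le h(I)\le r=h(\{1,\dots,N\})$ for all $I$. One can construct $\Phi$ with $F_k(\Phi)\le k^r$ such that $\limsup_k\log_kF_k(\Phi)=r$ if and only if $h$ is almost entropic.*

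*Proof.* Let $U$ consist of disjoint blocks. For each $i$ there is a block $P_i$ of size $r$. For each non-empty $I$ there are blocks $Q_I$ of size $h(I)$ and $R_I$ of size $r-h(I)$. Put $P_I=\bigcup_{i\in I}P_i$.

The list $\Phi$ says that $Q_I$ determines $P_I$, and that $P_I\cup R_I$ determines $U$. Taking $I=\{1,\dots,N\}$ gives $F_k(\Phi)\le k^r$.

If $\Phi$ holds in $\Gamma$ and $x$ is uniform on $\Gamma$, then
$$\log_k|\Gamma|-r+h(I)\ \le\ \frac{H(x_{P_I})}{\log_2k}\ \le\ h(I).$$
So $h$ is almost entropic when the upper limit is $r$.

Conversely, let $h$ be almost entropic and let $\delta>0$. Choose $\xi$ with rational probabilities and $|H(\xi_I)-h(I)|<\delta$ for all $I$. Let $s$ be a large multiple of the denominators, and put $k=2^s$. Consider the $N\times s$ arrays whose columns have exactly the distribution of $\xi$ as their empirical distribution.

The projection of these arrays to the rows in $I$ has $k^{H(\xi_I)+o(1)}$ values. Its fibers have equal sizes, because column permutations act transitively. Label $P_i$ by row $i$, label $Q_I$ by the rows in $I$, and label $R_I$ by the position of the array in its fiber. These labels satisfy the required dependencies.

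For large $s$, the label of a block of size $c$ has at most $k^{c+3\delta}$ values. Encode it injectively by $c$ symbols from $\{1,\dots,k\}$ and a remainder with at most $\lceil k^{3\delta}\rceil$ values. Keep only the arrays with the most frequent tuple of remainders. On them, symbols and labels determine each other, so $\Phi$ holds. If there are $J$ blocks, counting empty ones, we obtain $\log_kF_k(\Phi)\ge r-(3J+1)\delta-o(1)$. Since $\delta$ is arbitrary, the lemma follows. □

**Theorem 5.5.** *No algorithm decides, given two chordal graphs $G_1,G_2$ on a common vertex set and an integer $r$, whether $\mathbf U(G_1)\cap\mathbf U(G_2)$ has exponent $r$.*

*Proof.* Let $h$ be an input for theorem 5.4. If it violates the hypotheses of lemma 5.3, it is not almost entropic. If it is zero, it is almost entropic. Otherwise replace $h$ by $3h$, so that $r\ge3$. By lemmas 5.2 and 5.3 and proposition 5.1, the resulting graphs have exponent $r$ exactly when $h$ is almost entropic. □

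## 6 Combining trees into a DAG

All trees in this section are on $V$. We begin with the case in which nothing is lost. It is the counterpart of the known equivalence between certain sets of multivalued dependencies and acyclic database schemes (Beeri, Fagin, Maier & Yannakakis, 1983). Let $G_{\mathcal T}$ join two variables when they are comparable in every tree.

**Proposition 6.1.** *$\mathbf M(\mathcal T)$ is a DAG model if and only if $G_{\mathcal T}$ is chordal and a moral acyclic orientation $G$ of it satisfies the condition of proposition 3.3. In that case $\mathbf M(\mathcal T)=\mathbf D(G)$.*

*Proof.* For any such orientation, $\mathbf D(G)=\mathbf U(G_{\mathcal T})\subseteq\mathbf M(\mathcal T)$, so proposition 3.3 decides equality.

Suppose now that $\mathbf M(\mathcal T)=\mathbf D(G')$ for some DAG $G'$. Consider the uniform distribution on two configurations with difference $E$. It lies in $\mathbf M(\mathcal T)$ exactly when $E$ is connected. It lies in $\mathbf D(G')$ exactly when only one vertex of $E$ has no parent in $E$.

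Applied to pairs, this shows that $G'$ has skeleton $G_{\mathcal T}$. An immorality would be a connected set with two vertices that have no parent in it. Hence $G'$ is moral and $G_{\mathcal T}$ is chordal. □

In general we must settle for a DAG model that contains the intersection. Let $w(\mathcal T)$ be the least width of such a DAG. By proposition 3.3 it does not depend on the state spaces. A DAG model of width $w$ has dimension of order $k^w$, so $e(\mathcal T)\le w(\mathcal T)$.

**Definition 6.1.** *Merged tree.* To *hang* a set from a vertex, do the following for each component $K$ of the set.

1. Let $D(K)$ consist of the tops of $K$ in $T_1,\dots,T_m$.
2. Attach $D(K)$ below the vertex as a path, in any order.
3. Hang $K\setminus D(K)$ from the end of this path.

A *merged tree* $T^*$ is obtained by hanging $V$ from $\emptyset$.

**Theorem 6.1.** *For $m$ trees on a common vertex set, a merged tree $T^*$ can be computed in polynomial time. It satisfies $\mathbf M(\mathcal T)\subseteq\mathbf T(T^*)$, and $\alpha_k\ge k^{\operatorname{depth}(T^*)/m}$ for every $k\ge2$. Hence*
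$$e(\mathcal T)\ \le\ w(\mathcal T)\ \le\ \operatorname{depth}(T^*)\ \le\ m\,e(\mathcal T).$$

*Proof.* The procedure treats at most $n$ components, so it runs in polynomial time.

Let $E$ be connected. It lies in a component $K$ of $V$. If it misses $D(K)$, it lies in a component of $K\setminus D(K)$, and so on. We reach a component $K\supseteq E$ such that $E$ meets $D(K)$. The first vertex of $E$ on that path is a top of $E$ in $T^*$. So the components of any set with respect to $\mathcal T$ refine its components with respect to $\{T^*\}$. Proposition 3.1 gives the inclusion.

A longest branch of $T^*$ consists of disjoint sets $D(K_1),\dots,D(K_t)$ with $K_1\supset\dots\supset K_t$. Each has at most $m$ elements, so $t\ge\operatorname{depth}(T^*)/m$. The set $D(K_j)$ has the same tops as $K_j$. Since the $K_j$ are nested, their tops are comparable in every tree. Thus the $D(K_j)$ form a bramble, and proposition 3.2 gives $\alpha_k\ge k^t$. □

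The loss is inherent in the use of a DAG.

**Theorem 6.2.** *(a) There are two trees on ten variables with $e=6$ and $w=7$.*

*(b) For every odd $m\ge5$ there are $m$ trees on a common vertex set with $e\le3$ and $w\ge(m+1)/2$.*

*Proof.* (a) The variables are $1,\dots,5,1',\dots,5'$. The branches of $T_1$, listed from the root, are
$$(1,2,3,4,5,3'),\qquad(1,2,3,4,5,4'),\qquad(1,2,3,4,1',2',5').$$
The tree $T_2$ is obtained by exchanging primed and unprimed labels.

A pair that includes a branch of size six has $\nu(C_1,C_2)\le6$. The two branches of size seven share $\{1,2,1',2'\}$. Their crossing graph joins $\{3,4\}$ to $\{3',4'\}$ and has no other edges. So $e=6$ by theorem 5.2. The tree $T_1$ shows that $w\le7$.

Suppose that a DAG with at most five parents per vertex contains the intersection, and order it as in proposition 3.3. Put $R=\{1,2,3,4\}$ and $R'=\{1',2',3',4'\}$. By symmetry we may assume that the last vertex of $R$ precedes the last vertex of $R'$.

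Let $v$ be the last vertex of $R\cup\{1',2',5'\}$. Some other vertex $u$ of this set is not a parent of $v$. Then $u$ and $v$ lie in different components of $V\setminus pa(v)$. Every set that meets both $R$ and $R'$ is connected, so $pa(v)$ contains $R$ or $R'$.

If $pa(v)\supseteq R$, then $u,v\in\{1',2',5'\}$. They are comparable in both trees, a contradiction. If $pa(v)\supseteq R'$, then $v$ follows all of $R\cup R'$, so $v=5'$. The pairs $\{3,5'\}$ and $\{4,5'\}$ are connected, so $3$ and $4$ are also parents. This gives six parents, again a contradiction.

(b) Let $m=2t+1$. The variables are $b_1,\dots,b_{2t}$, together with $a_I$ for each $t$-subset $I$ of $\{1,\dots,2t\}$.

The tree $T_0$ is a path through all the $a_I$ that ends in the leaves $b_1,\dots,b_{2t}$. For $1\le i\le2t$, the root of $T_i$ has the single child $b_i$. From $b_i$ hang the leaves $a_I$ with $i\in I$, and one path through all remaining variables.

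The sets $E_I=\{a_I\}\cup\{b_i:i\in I\}$ form a bramble. Indeed, the top of $E_I$ in $T_0$ is $a_I$. In $T_i$ its top is $b_i$ if $i\in I$, and otherwise $E_I$ lies on the long path.

Consider a set that meets every $E_I$ and contains $j$ of the $b_i$. If $j\le t$, it must contain at least $\binom{2t-j}{t}\ge t-j+1$ of the $a_I$. So it always has at least $t+1$ elements, and lemma 3.2 gives $w\ge t+1$.

Now let $D$ be connected with $|D|\ge2$. The tree $T_0$ forces $D$ to contain some $a_I$. The other trees force $E_I\subseteq D$ whenever $a_I\in D$. In particular $|D|\ge3$, so a bramble contains at most one singleton.

By fixing at most one coordinate, we can therefore pass from any code $\Gamma$ to a subcode $\Gamma'$ with $|\Gamma'|\ge|\Gamma|/k$ and no singleton difference. In $\Gamma'$ the coordinates $a_I$ determine the configuration, and $b_i$ determines every $a_I$ with $i\in I$.

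Take the uniform distribution on $\Gamma'$. Each $a_I$ occurs in $t$ of the groups $(a_I:I\ni i)$. Shearer's inequality (Chung, Graham, Frankl & Shearer, 1986) gives
$$t\log_2|\Gamma'|\ \le\ \sum_{i=1}^{2t}H(a_I:I\ni i)\ \le\ \sum_{i=1}^{2t}H(b_i)\ \le\ 2t\log_2k .$$
Hence $|\Gamma|\le k^3$ and $e\le3$. □

## 7 Discussion

For finite state spaces and trees on a common vertex set, the size of an intersection of TCI models is governed by codes, on which the trees impose no restriction at all. The rest of the model multiplies the number of parameters by at most the product of the numbers of leaves. For two trees the largest code comes from a matching, so the size can be read from the graphs. This property separates TCI models from general DEC models, for which the corresponding question is undecidable.

In the same setting, the question of Castelo and Siebes has the following answer. Proposition 6.1 finds the DAG of the intersection when there is one. Otherwise the merged tree gives a DAG whose exponent is within a factor $m$ of the true one, and in the worst case no DAG improves the order of this factor.

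Three problems remain. We have no formula for the exponent of three trees, and we do not know whether it is computable for every fixed number of trees. We have not treated three or more trees on different subsets of the variables. Finally, we do not know whether the logarithm in the bound on the sample complexity is needed.

## References

Beeri, C. (1980). On the membership problem for functional and multivalued dependencies in relational databases. *ACM Transactions on Database Systems*, *5*, 241–259.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*, *30*, 479–513.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B*, *36*, 192–236.

Castelo, R. & Siebes, A. (2000). A characterization of moral transitive directed acyclic graph Markov models as trees and its properties. Technical report, University of Utrecht.

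Chan, T. & Yeung, R. (2002). On a relation between information inequalities and group theory. *IEEE Trans. Inform. Theory*, *48*, 1992–1995.

Chung, F., Graham, R., Frankl, P., & Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, *43*, 23–37.

Devroye, L. & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Fink, A. (2011). The binomial ideal of the intersection axiom for conditional probabilities. *J. Algebraic Combin.*, *33*, 455–463.

Gadouleau, M. (2014). Entropy of closure operators and network coding solvability. *Entropy*, *16*, 5122–5143.

Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics*, *34*, 1463–1492.

Geiger, D. & Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, *21*, 2001–2021.

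Grimmett, G. (1973). A theorem about random fields. *Bull. London Math. Soc.*, *5*, 81–84.

Han, Y., Jiao, J., & Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory*, *61*, 6343–6354.

Kahle, T., Rauh, J., & Sullivant, S. (2014). Positive margins and primary decomposition. *J. Commutative Algebra*, *6*, 173–208.

Kahle, T. & Sullivant, S. (2024). Lattice supported distributions and graphical models. arXiv:2411.03139.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press, Oxford.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Moussouris, J. (1974). Gibbs and Markov random systems with constraints. *J. Statist. Phys.*, *10*, 11–33.

Peña, J. (2011). Finding consensus Bayesian network structures. *J. Artificial Intelligence Research*, *42*, 661–687.

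Riis, S. (2007). Information flows, graphs and their guessing numbers. *Electron. J. Combin.*, *14*, R44.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

Seymour, P. & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, *58*, 22–33.

Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society, Providence.

Vandermeulen, R., Tai, W. M., & Aragam, B. (2024). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

Yashfe, G. (2025). On the recognition problem for limits of entropy polymatroids. arXiv:2509.06302.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, *13*, 768–774.

Zhang, Z. & Yeung, R. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inform. Theory*, *43*, 1982–1986.
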